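\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\plog}{\operatorname{polylog}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}

\begin{document}

\title{On sampling a class of spatial models in almost linear time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An intrinsic Gaussian Markov random field can be simulated at about the cost of reading its graph. Once the field is observed through counts, binary responses or constraints, the known guarantees lose a power of the number of sites or of a condition number. We show that this loss is avoidable. For any weighted graph with $m$ edges, any log-concave likelihoods at the sites and any $\eta>0$, a posterior draw with inverse polynomial error in total variation can be generated in $O(m^{1+\eta})$ operations, provided the numerical inputs are polynomially bounded. No smoothness, strong log-concavity, starting value or tuning is needed. The main new tool is a bound for a slice sampler that corrects an approximation to the posterior. Under conditions on one coordinate at a time, this sampler is uniformly ergodic with rate $1/2$ in every dimension. We apply the result to the Besag--York--Molli\'e model with unknown precisions. For every connected map and every nonzero vector of counts, a set-up stage of almost quadratic cost yields independent, nearly exact draws from the joint posterior at almost linear cost each.
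\end{abstract}

\section{Introduction}\label{sec:intro}

Spatial generalized linear models are routinely fitted by Markov chain Monte Carlo (MCMC), with the proposal, the starting value and the run length left to the user. Haran and Tierney (2012) asked whether these choices can be automated, so that inference is as simple and as reliable as with independent draws. For the disease mapping model of Besag, York and Molli\'e (1991) they constructed a heavy-tailed envelope of the posterior, which gives a rejection sampler and a uniformly ergodic independence chain. Their theory does not control the cost as the map grows. Their rejection sampler was impractical in 910 dimensions, and they identify falling acceptance rates in high dimensions as a weakness of the chain.

Other work does not settle the question of cost. Block updates (Knorr-Held and Rue, 2002) are effective in practice, and geometric ergodicity is known for some samplers (Christensen, M{\o}ller and Waagepetersen, 2001), but neither comes with a bound in terms of the number of sites. Dimension-free bounds exist for exchangeable hierarchical models under assumptions on how the data arise (Ascolani and Zanella, 2024). Bounds for data augmentation depend on the design and the prior (Lee and Zhang, 2024; Ascolani and Zanella, 2025). General log-concave samplers in dimension $n$ use of order $n^2$ density evaluations from a warm start (Kook and Vempala, 2026). With an arbitrary convex non-smooth term, the method of Liu and Chewi (2026) uses of order $\kappa\sqrt n$ gradients, where $\kappa$ is a condition number that is unbounded in our setting. A subpolynomial number of queries suffices when the Hessian lies between $I$ and $2I$, if computation between queries is free (OpenAI, 2026). Nearly linear running times on general graphs are known for Gaussian fields (Spielman and Teng, 2014; Cheng et al., 2014), and for finding the \emph{mode} of a Gaussian field under one-sided constraints (Chen, Peng and Wang, 2021).

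In this paper we prove that the posterior can be \emph{sampled} in almost linear time, on every graph and for all log-concave site likelihoods (Theorem \ref{thm:main}). Our recursion over smaller and smaller graphs follows Chen, Peng and Wang (2021), which is the closest earlier work. In such a recursion, eliminating sites makes the likelihoods at the remaining sites more complicated, and they must repeatedly be replaced by simple approximations. An optimizer can repair a crude approximation by iterative refinement. A sampler usually repairs it by an accept-reject step, and this fails here because the errors at the different sites add up.

We overcome this by using a different kind of envelope. The approximation dominates the target in stochastic order, and it is corrected by placing a random ceiling over each coordinate. Because the prior is invariant under a common shift of all coordinates, the forces exerted by the likelihoods and by the constraints must balance. This balance gives a convergence rate that does not depend on the dimension (Proposition \ref{prop:ceiling}).

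Section \ref{sec:background} collects the results we use, and Section \ref{sec:model} describes the models. The sampler is constructed in Section \ref{sec:construct} and applied to disease mapping in Section \ref{sec:application}. Section \ref{sec:discussion} discusses limitations. The longer proofs are in the appendices.

\section{Background}\label{sec:background}

\subsection{Envelopes and slice samplers}

If densities $\pi$ and $r$ satisfy $\pi\le Br$, the independence chain with proposal $r$ is within $(1-1/B)^t$ of $\pi$ in total variation after $t$ steps (Mengersen and Tweedie, 1996). When both densities are products, the best $B$ is the product of the one-dimensional constants. A fixed error per coordinate therefore has exponential cost.

An alternative is to write $\pi\propto r\prod_j f_j$, draw $u_j$ uniformly on $(0,f_j(x))$, and then draw from $r$ restricted to the set where every $f_j$ exceeds $u_j$. This is the product slice sampler (Edwards and Sokal, 1988; Damien, Wakefield and Walker, 1999). Mira and Tierney (2002) compare slice samplers with independence chains, and Mira, M{\o}ller and Roberts (2001) exploit their monotonicity. The chain in Section \ref{subsec:ceiling} is of this type. Our contribution there is the bound on its rate.

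\subsection{Log-concavity and stochastic order}

Vectors are ordered coordinatewise, and ``increasing'' is meant in the weak sense. We use three standard facts.
\begin{itemize}
\item[(F1)] Marginals of log-concave functions are log-concave (Pr\'ekopa, 1973). In particular, so is the distribution function of a log-concave density.
\item[(F2)] If densities on $\Real^n$ satisfy $f(x\vee y)g(x\wedge y)\ge f(x)g(y)$ for all $x,y$, then $f$ is stochastically larger than $g$ (Preston, 1974; Karlin and Rinott, 1980).
\item[(F3)] Let $\nu$ have density $\exp(-x^TAx/2)$ times a log-concave function, with $A$ positive definite. Then $\var_\nu\varphi\le \E_\nu(\nabla\varphi^TA^{-1}\nabla\varphi)$ (Brascamp and Lieb, 1976). Also $\mathcal W_2^2(\nu',\nu)\le 2\,\mathrm{KL}(\nu'\|\nu)$ for all $\nu'$, where $\mathcal W_2$ is the Wasserstein distance for the norm $\|x\|_A=(x^TAx)^{1/2}$ (Bobkov and Ledoux, 2000).
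\end{itemize}

\subsection{Computing with sparse graphs}

We count arithmetic operations, comparisons, elementary functions, and uniform or normal variates at unit cost. Throughout, $M$ is a large size parameter. A quantity is \emph{polynomial} if it is at most $M^{O(1)}$, and $\plog$ stands for $(\log M)^{O(1)}$. An error is \emph{negligible} if it can be made smaller than $M^{-c}$ for any prescribed constant $c$. Implied constants may depend on $c$, on the exponents in the polynomial bounds, and on the fixed parameters $\gamma$ and $\eta$ below. The constants $C_0$ and $C_1$ are absolute.

Let $G$ be a connected graph with $n$ vertices, $m$ edges and weights $w_e>0$. Its Laplacian $L$ is defined by $x^TLx=\sum_{e=uv}w_e(x_u-x_v)^2$. If $m$, the weights and their reciprocals are polynomial, each of the following takes $m\plog$ operations, with negligible probability of failure.
\begin{itemize}
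\item[(G1)] Applying the pseudoinverse $L^+$ to a vector with negligible relative error (Spielman and Teng, 2014).
\item[(G2)] Finding a spanning tree $T$ with $\sum_{e=uv}w_e\,d_T(u,v)\le m\plog$, where an edge $f$ has length $1/w_f$ (Abraham and Neiman, 2019).
\item[(G3)] Finding a graph on the same vertices with at most $(n-1)\plog$ edges, with polynomial weights and reciprocal weights, whose Laplacian satisfies $L\preceq\widetilde L\preceq 2L$ (Spielman and Srivastava, 2011).
\end{itemize}

\section{Generalized linear models on a graph}\label{sec:model}

A \emph{potential} at site $j$ is a convex Lipschitz function $V_j$ on an interval $[a_j,b_j]$. It represents a negative log-likelihood. We write $V_j'$ for the right derivative, extended to $b_j$ by continuity. Our target is
\begin{equation}\label{eq:target}
\pi_V(x)\propto\exp\Big(-\frac12x^TLx-\sum_{j=1}^nV_j(x_j)\Big),\qquad a\le x\le b .
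\end{equation}
The problem is \emph{admissible} if $m$, $w_e$, $1/w_e$, $|a_j|$, $|b_j|$, $1/(b_j-a_j)$ and the Lipschitz constants are all polynomial.

After truncation to a large box, \eqref{eq:target} covers Poisson, logistic, probit and negative binomial responses, censored observations, interval constraints, and non-smooth losses such as that of quantile regression. Sites without data have $V_j=0$. A proper conditional autoregression whose precision is a Laplacian plus a nonnegative diagonal is included by moving the diagonal into the $V_j$.

Our main example is the model of Besag, York and Molli\'e (1991). There are $N\ge2$ regions, and their adjacency graph is connected, with $m$ edges and unweighted Laplacian $Q$. The counts are conditionally independent with
\[
Y_i\mid\mu_i\sim\text{Poi}(E_ie^{\mu_i}),\qquad \mu_i=\theta_i+\phi_i .
\]
The $\theta_i$ are independent $N(0,1/\tau_h)$, and $\phi$ has improper density $\tau_c^{(N-1)/2}\exp(-\tau_c\phi^TQ\phi/2)$. The precisions $\tau=(\tau_h,\tau_c)$ have independent gamma priors with shapes $\alpha_h,\alpha_c$ and scales $\beta_h,\beta_c$. Given $\tau$, the posterior of $(\phi,\mu)$ has the form \eqref{eq:target}, apart from the box. The graph joins adjacent $\phi_i$ with weight $\tau_c$, and joins $\mu_i$ to $\phi_i$ with weight $\tau_h$.

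\section{Constructing the sampler}\label{sec:construct}

The sampler alternates between two reductions. One simplifies the potentials and keeps the graph. The other shrinks the graph. We begin with the Markov chain behind the first.

\subsection{Correcting an approximation with random ceilings}\label{subsec:ceiling}

Let $V$ and $W$ be two families of potentials on the same box, with $h_j=V_j'-W_j'\ge0$. Write $\pi_W^z$ for $\pi_W$ conditioned on $X\le z$. From the state $x$, the \emph{ceiling sampler} proceeds as follows.
\begin{enumerate}
\item Independently for each $j$, take a Poisson process of intensity $h_j$ on $[a_j,b_j]$. Let $z_j$ be its first point above $x_j$, or $b_j$ if there is none.
\item Draw the new state from $\pi_W^z$.
\end{enumerate}
The law of $z_j$ depends on $x_j$ only through the factor $e^{V_j(x_j)-W_j(x_j)}1\{x_j\le z_j\}$. Hence this is a two-block Gibbs sampler with stationary distribution $\pi_V$. Let $P$ be its kernel.

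\begin{proposition}\label{prop:ceiling}
Suppose there are $r>0$ and points $q_j$ such that, for every $j$,
\begin{itemize}
\item[(i)] $h_j(u)\,du\le r\,dW_j'(u)$ as measures;
\item[(ii)] $\pi_W(X_j\le q_j)\ge1/8$, and $h_j(u)=0$ for $u<q_j+5r$.
\end{itemize}
Then $P$ is stochastically monotone, and for all $x$ and $t\ge0$,
\[
\|P^{t+1}(x,\cdot)-\pi_V\|_{TV}\le 2^{-t}\,r\sum_j\{W_j'(b_j)-W_j'(a_j)\}.
\]
\end{proposition}
\begin{proof}
See Appendix \ref{app:ceiling}.
\end{proof}

Condition (i) says roughly that $W_j'$ lags behind $V_j'$ by a horizontal distance of at most $r$. Condition (ii) involves only one marginal quantile per site. Neither requires the approximation to improve as $n$ grows.

\subsection{Reduction to piecewise Gaussian likelihoods}\label{subsec:simplify}

Fix $\gamma\in(0,1/4)$. Call a potential \emph{simple} if it is given as an explicit list of at most $M^{3\gamma}$ quadratic pieces. We reduce general potentials to simple ones. By Lemma \ref{lem:grid} we may assume that each $V_j$ is piecewise linear on a very fine grid, which can be searched but is too large to list.

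A \emph{state} of the reduction is a family of potentials $U_j$, each with an \emph{unresolved interval} $I_j$, possibly empty. On $I_j$ the potential equals $V_j$ plus a known constant, and elsewhere it is explicit and piecewise quadratic. Initially $U=V$ and $I_j=[a_j,b_j]$. An \emph{upper round} with mesh $s$ samples from $\pi_U$ as follows.
\begin{itemize}
\item Step 1: Cut each $I_j$ into $\lceil |I_j|/s\rceil$ equal cells, and replace $U_j$ by its chord on each cell. Call the result $\bar U_j$. Take $O(\log M)$ draws from $\pi_{\bar U}$, and let $c_j$ be the lower sample quartile of coordinate $j$.
\item Step 2: Cut the part of $I_j$ above $c_j+12s$ into cells of length at most $s$ in the same way. On a cell with left end $v$, let $g_j(u)$ be $U_j'(u)-U_j'(v)$ rounded down to an integer power of two, with zero left unchanged, and put
\begin{equation}\label{eq:W}
W_j'(u)=U_j'(v)+\frac{u-v}{s}\,g_j(u).
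\end{equation}
Elsewhere put $W_j'=U_j'$. Remove these cells from $I_j$.
\item Step 3: Run the ceiling sampler for the pair $(U,W)$ for $O(\log M)$ steps, starting at the top corner of the box. Each distribution $\pi_W^z$ that it needs is a new state, and is sampled by the next round.
\end{itemize}
A \emph{lower round} is the mirror image under $x\mapsto-x$.

Rounds are nested in \emph{phases}. A phase starts with a bound $d$ on the lengths of the $I_j$. It consists of a constant number $\ell$ of pairs of rounds, each an upper round followed by a lower round, all with $s=dM^{-2\gamma}$. The bound $d$ is then replaced by $dM^{-\gamma}$. If some $I_j$ is longer than this new bound, the algorithm gives up and returns an arbitrary point. Once $d$ is below the mesh of every fine grid, each $I_j$ contains at most one knot, so all the potentials are explicit.

\begin{proposition}\label{prop:simplify}
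Consider an admissible problem on $G$ whose potentials can be evaluated deterministically with negligible error. It can be sampled with negligible total variation error using at most $M^{3\gamma}$ evaluations of each potential, $O(nM^{3\gamma})$ other operations, and $\plog$ draws from admissible problems on $G$ with simple potentials.
\end{proposition}
\begin{proof}
See Appendix \ref{app:simplify}.
\end{proof}

\subsection{Reduction to a smaller graph}\label{subsec:shrink}

Let $H$ be a graph on the same vertices whose Laplacian satisfies $2L\preceq L_H\preceq\kappa L$, and put $A=L_H-L$. Consider the Gibbs sampler
\begin{equation}\label{eq:augment}
y\mid x\sim N(Ax,A),\qquad
\pi(x\mid y)\propto\exp\Big(-\frac12x^TL_Hx+y^Tx-\sum_jV_j(x_j)\Big).
\end{equation}
Its stationary distribution for $x$ is $\pi_V$. It is a preconditioned form of the proximal sampler of Lee, Shen and Tian (2021).

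Following Madry (2010) and Chen, Peng and Wang (2021), we take $H$ to be a small \emph{core} graph with small trees attached. Integrating out the trees leaves a problem of the form \eqref{eq:target} on the core. Its potentials are convex but no longer simple, and we apply Proposition \ref{prop:simplify} to them.

\begin{proposition}\label{prop:shrink}
An admissible problem with simple potentials and $m\ge1$ edges can be sampled with negligible error using $O(mM^{C_1\gamma})$ operations and $M^\gamma\plog$ draws from admissible problems with simple potentials and at most $mM^{-\gamma}$ edges.
\end{proposition}
\begin{proof}
See Appendix \ref{app:shrink}.
\end{proof}

\subsection{The sampling algorithm}

We can now state the main result.

\begin{theorem}\label{thm:main}
For every $\eta>0$ there is a randomized algorithm with the following property. Let $G$ be a connected graph with $1\le m\le M$ edges and weights in $[1/M,M]$. Let each $V_j$ be convex and $M$-Lipschitz on an interval $[a_j,b_j]\subset[-M,M]$ of length at least $1/M$. Then the algorithm returns a vector whose law is within $1/M$ of $\pi_V$ in total variation. It uses at most $C_\eta\,mM^{\eta}$ operations and evaluations of individual potentials, where $C_\eta$ depends only on $\eta$.
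\end{theorem}
\begin{proof}
Increasing $M$ if necessary, we may assume that it exceeds a constant depending on $\eta$. Apply Proposition \ref{prop:simplify} once, and then Proposition \ref{prop:shrink} recursively. At depth $i$ there are $M^{i\gamma}\plog$ problems, each with at most $mM^{-i\gamma}$ edges. A problem has an edge only if $M^{i\gamma}\le m$, so the depth is at most $1+1/\gamma$, a constant. All problems are therefore admissible, and those with an edge cost $mM^{C_1\gamma}\plog$ in total. There are at most $mM^\gamma\plog$ problems with a single vertex, and each costs $M^{3\gamma}\plog$ by Lemma \ref{lem:grid}.

Total variation errors add over calls. Prescribe the accuracy at each depth after that at the preceding depth, so that the sum is at most $1/M$. Finally take $\gamma=\min(\eta,1)/(C_1+5)$.
\end{proof}

When $M$ is polynomial in $m$, the cost is $O(m^{1+\eta})$ for every $\eta>0$. The input itself has size of order $m$.

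\section{Application to disease mapping}\label{sec:application}

With unknown precisions, the posterior of Section \ref{sec:model} is no longer log-concave in general. Like Haran and Tierney (2012), we approximate the marginal posterior of $\tau$, and then draw the random effects given $\tau$. Theorem \ref{thm:main} allows both steps to be done to a prescribed accuracy.

\begin{theorem}\label{thm:bym}
Fix $\alpha_h,\alpha_c,\eta>0$. Suppose that at least one count is positive, and let $0<\varepsilon<1$. Let $M$ be an upper bound for $N$, $m$, $1/\varepsilon$, the $Y_i$, and the numbers $E_i$, $\beta_h$, $\beta_c$ and their reciprocals.
\begin{itemize}
\item[(a)] For $\tau\in[1/M,M]^2$, a draw within $\varepsilon$ of $\pi(\theta,\phi\mid\tau,\bY)$ in total variation costs $O(mM^\eta)$ operations.
\item[(b)] There is a set-up stage that costs $O(Nm\varepsilon^{-2}M^\eta)$ operations and succeeds with probability at least $1-1/M$. Given a successful set-up, independent draws from a distribution within $\varepsilon$ of $\pi(\theta,\phi,\tau\mid\bY)$ cost $O(mM^\eta)$ operations each.
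\end{itemize}
\end{theorem}
\begin{proof}
See Appendix \ref{app:bym}.
\end{proof}

One positive count is needed for the posterior to be proper. Nothing is assumed about how the data arose, and the marginal posterior of $\tau$ need not be unimodal.

The run length can now be fixed in advance. If $0\le g\le1$, Hoeffding's inequality shows that the average of $g$ over $\lceil\log(2M)/(2\varepsilon^2)\rceil$ draws is within $2\varepsilon$ of its posterior mean with probability at least $1-2/M$.

\section{Discussion}\label{sec:discussion}

We have shown that log-concave observations do not increase the exponent in the cost of simulating an intrinsic Gaussian Markov random field. The argument suggests a different standard for approximations used in samplers. An accept-reject correction needs an approximation that is accurate jointly in all coordinates. For these models, the ceiling sampler needs only a one-sided approximation that is accurate in each coordinate separately.

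The results concern complexity. The constant $C_\eta$ is very large, and we have not implemented the recursion. The draws have a prescribed error and are not exact. The set-up for unknown precisions is almost quadratic on sparse maps. The proofs use both the signs of the entries of $L$ and its zero row sums, so they do not cover general Gaussian process priors. We do not know whether $M^\eta$ can be replaced by a power of $\log M$.

\appendix

\section{Proofs for Section \ref{sec:construct}}

\subsection{The ceiling sampler}\label{app:ceiling}

\begin{lemma}\label{lem:order}
(a) If $z\le\tilde z$, then $\pi_W^z$ is stochastically smaller than $\pi_W^{\tilde z}$.

(b) Let $U$ and $W$ have the same box, and let $s\ge0$. Suppose $W_j'(u)\ge U_j'(u-s)$ for all $j$ and almost all $u\in[a_j+s,b_j]$. Then $\pi_W$ is stochastically smaller than the law of $X+s\one$, where $X\sim\pi_U$.
\end{lemma}
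\begin{proof}
We check (F2) factor by factor. The factor $\exp(-x^TLx/2)$ satisfies the inequality because $L$ has nonpositive off-diagonal entries, and it is unchanged by adding $s\one$ to $x$. The indicators of two boxes satisfy it when their lower corners and their upper corners are ordered. This proves (a). For (b) we also need $U_j(y-s)-U_j(x-s)\le W_j(y)-W_j(x)$ for $a_j+s\le x<y\le b_j$, which follows by integration.
\end{proof}

Let $F_j$ be the distribution function of $X_j$ under $\pi_W$, and let $\rho_j=F_j'/F_j$. Define
\[
\psi(x)=\sum_jW_j'(x_j),\qquad \Psi(z)=\int\psi\,d\pi_W^z .
\]

\begin{lemma}\label{lem:force}
If $a_j<z_j\le\tilde z_j\le b_j$ for all $j$, then
\[
\Psi(\tilde z)-\Psi(z)\le\sum_{j:\,z_j<\tilde z_j}\rho_j(z_j).
\]
\end{lemma}
\begin{proof}
Let $p_i^z$ be the marginal density of $X_i$ under $\pi_W^z$. It is continuous on $[a_i,z_i]$. Integrate $\sum_i\partial_i\pi_W^z$ over the box. Since $\one^TL=0$, we obtain the balance identity
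\begin{equation}\label{eq:balance}
\Psi(z)=\sum_ip_i^z(a_i)-\sum_ip_i^z(z_i).
\end{equation}
It suffices to raise one ceiling at a time, say $z_j$. By Lemma \ref{lem:order}(a), every marginal increases stochastically. Considering short intervals at the endpoints, we see that $p_i^z(a_i)$ decreases for every $i$, and that $p_i^z(z_i)$ increases for $i\ne j$. So by \eqref{eq:balance}, $\Psi$ increases by at most $p_j^z(z_j)$. By the same monotonicity, $p_j^z(z_j)$ is largest when $z_i=b_i$ for all $i\neq j$, and it then equals $\rho_j(z_j)$.
\end{proof}

As in Wilson (2004), we control a monotone chain through the decay of one increasing function, here $\psi$.

\begin{proof}[Proof of Proposition \ref{prop:ceiling}]
By (F1), $\log F_j$ is concave. Condition (ii) therefore gives, wherever $h_j(u)>0$,
\[
\rho_j(u)\le\frac{\log F_j(u)-\log F_j(q_j)}{u-q_j}\le\frac{\log8}{5r}\le\frac1{2r}.
\]
Let $x\le\tilde x$, and generate their ceilings $z,\tilde z$ from the same Poisson processes. Then $z\le\tilde z$, so $P$ is monotone by Lemma \ref{lem:order}(a). If $z_j<\tilde z_j$, then $z_j$ is a Poisson point in $(x_j,\tilde x_j]$. By (i), the expected total number of such points is
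\begin{equation}\label{eq:points}
\sum_j\int_{x_j}^{\tilde x_j}h_j(u)\,du\le r\{\psi(\tilde x)-\psi(x)\}.
\end{equation}
Lemma \ref{lem:force} now gives $P\psi(\tilde x)-P\psi(x)\le\{\psi(\tilde x)-\psi(x)\}/2$. In other words, $\psi/2-P\psi$ is increasing.

Say that a bounded function $f$ belongs to $\mathcal C(c)$ if $c\psi+f$ and $c\psi-f$ are both increasing. In that case
\[
\tfrac c2\psi\pm Pf=c(\tfrac12\psi-P\psi)+P(c\psi\pm f)
\]
is increasing, so $Pf\in\mathcal C(c/2)$. For a measurable set $B$, the difference $|P(\tilde x,B)-P(x,B)|$ is at most the probability that $z\ne\tilde z$. Hence \eqref{eq:points} shows that $P(\cdot,B)\in\mathcal C(r)$, and so $P^{t+1}(\cdot,B)\in\mathcal C(2^{-t}r)$.

Finally, let $f\in\mathcal C(c)$. Compare two points $x,x'$ with the corner $a$, then with the corner $b$, and average the two bounds. This gives $|f(x)-f(x')|\le c\{\psi(b)-\psi(a)\}$. Integrating over $x'\sim\pi_V$ completes the proof.
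\end{proof}

\subsection{Simplifying the potentials}\label{app:simplify}

\begin{lemma}\label{lem:grid}
Let a potential in an admissible problem be evaluable deterministically with negligible error. Up to a negligible uniform error, it equals a convex function that is piecewise linear on a regular grid, has a polynomial Lipschitz constant, and has mesh and slope increments at least $M^{-O(1)}$. Values and slopes of this function are computed exactly from $O(1)$ evaluations. A problem with one vertex can be sampled with negligible error in $O(\log M)$ evaluations and operations.
\end{lemma}
\begin{proof}
Take a grid of mesh $\delta$. At a knot $u$, use the computed value, with error at most $\zeta\delta^2/4$, plus $\zeta u^2$. The second differences are at least $\zeta\delta^2$. The linear interpolant has the stated properties when $\delta$ and $\zeta$ are small enough inverse powers of $M$.

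For one vertex, use binary search to find the minimizer $u_0$ of the interpolant $V$, and the length $l$ of the interval $\{V\le V(u_0)+1\}$. Convexity gives $V(u)-V(u_0)\ge(|u-u_0|/l-1)_+$. Rejection from this envelope accepts with probability at least $1/(4e)$ (cf.\ Devroye, 1984).
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:simplify}]
\emph{Cost.} There are $O(1)$ phases, so the rounds are nested to constant depth and there are $\plog$ calls in all. A round uses $O(M^{2\gamma})$ cells per site. On a cell, $g_j$ takes $O(\log M)$ values by Lemma \ref{lem:grid}, and its jumps are found exactly by binary search. So every potential has $O(M^{2\gamma}\log M)$ explicit pieces. In particular $\bar U$ and the final states are simple. A ceiling is drawn by inverting the increasing piecewise quadratic function $U_j-W_j$, again by binary search. This gives the stated counts for large $M$.

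Lipschitz constants do not increase. A new ceiling falls within $\zeta$ of the lower end of its interval with probability at most $\zeta\sup h_j$. Hence all states are admissible, except with negligible probability.

\emph{One round.} Consider an upper round; lower rounds are symmetric. By Hoeffding's inequality, except with negligible probability,
\begin{equation}\label{eq:quartile}
1/8\le\pi_{\bar U}(X_j\le c_j)\le3/8\quad\text{for all }j.
\end{equation}
On a cell, the function \eqref{eq:W} is increasing and lies between $U_j'(v)$ and $U_j'(u)$. So $W_j$ is convex and $h_j=U_j'-W_j'\ge0$. Moreover $h_j\le2g_j$ and $dW_j'\ge s^{-1}g_j\,du$ on the cell. Thus condition (i) of Proposition \ref{prop:ceiling} holds with $r=2s$.

Lemma \ref{lem:order}(b) applies in both directions to the pair $(U,\bar U)$ and to the pair $(U,W)$. With \eqref{eq:quartile} this gives
\begin{equation}\label{eq:Wquant}
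\pi_W(X_j\le c_j+2s)\ge1/8,\qquad \pi_W(X_j\le c_j-2s)\le3/8 .
\end{equation}
So condition (ii) holds with $q_j=c_j+2s$. If the subcalls of the round are exact, its output therefore has negligible error.

We can consequently couple the algorithm with an ideal run, in which the output of each call is replaced, by a maximal coupling, with an exact draw from its state. It remains to show that the ideal run gives up with negligible probability.

\emph{The unresolved intervals shrink.} Fix one step of an upper round in the ideal run, and let $z$ be the ceilings at that step. Put
\[
D_j(z)=\E_{\pi_W}X_j-\E_{\pi_W^z}X_j=\int\{\pi_W^z(X_j\le u)-\pi_W(X_j\le u)\}\,du .
\]
The integrand is nonnegative by Lemma \ref{lem:order}(a). The chain is monotone and starts at the top corner, so its law at every step is stochastically larger than $\pi_U$. Hence
\[
\E D_j(z)\le \E_{\pi_W}X_j-\E_{\pi_U}X_j\le s,
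\]
where the last step is Lemma \ref{lem:order}(b).

The following lower round receives $\pi_W^z$ and computes upper sample quartiles $c_j'$. When the mirror image of \eqref{eq:quartile} holds, $\pi_W^z(X_j\le c_j'+s)\ge5/8$. By \eqref{eq:Wquant}, the integrand above is then at least $1/4$ for $c_j'+s\le u\le c_j-2s$. Thus $c_j-c_j'\le4D_j(z)+3s$. After the two rounds,
\[
I_j\subset[c_j'-12s,\;c_j+12s],\qquad\text{so}\qquad |I_j|\le4D_j(z)+27s .
\]
By Markov's inequality, given the past, the probability that both quartile conditions hold and $|I_j|>dM^{-\gamma}$ is at most $31M^{-\gamma}$.

Unresolved intervals never grow. Along a fixed path in the tree of calls, the probability that the quartile conditions hold and site $j$ fails in all $\ell$ pairs of a phase is therefore at most $(31M^{-\gamma})^\ell$. A union bound over the $n$ sites and the $\plog$ paths gives a negligible probability when the constant $\ell$ is large.
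\end{proof}

\subsection{Shrinking the graph}\label{app:shrink}

In a rooted forest, a \emph{branch} consists of a child of a root, its descendants, and the edges joining these vertices to their parents. The next lemma is essentially the $j$-tree construction of Chen, Peng and Wang (2021), which builds on Madry (2010). We include a proof because we also need the branches to be small.

\begin{lemma}\label{lem:graph}
In $m\plog$ operations, with negligible probability of failure, one can construct a graph $H$ with $2L\preceq L_H\preceq(M^\gamma\plog)L$. It is the union of a rooted spanning forest and a connected core graph on the roots. The core has at most $mM^{-\gamma}$ edges, each branch has at most $M^\gamma\plog$ edges, and the weights and their reciprocals are polynomial.
\end{lemma}
\begin{proof}
Take $T$ from (G2) and choose a root. For an edge $f$ of $T$, let $c_T(f)$ be the total weight of the edges of $G$ that cross the cut defined by $f$. These numbers are computed from lowest common ancestors and subtree sums. Call $c_T(f)/w_f\ge1$ the \emph{load} of $f$. By (G2), the loads sum to some $S\le m\plog$. Let $K\ge1$.

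Mark the root, and both ends of every edge with load above $K$. Then work upwards from the leaves. Mark a vertex if the edges below it that can be reached without passing through a marked vertex have total load above $K$. Finally close the marked set under lowest common ancestors. The resulting set $R$ has $|R|-1\le6S/K$. Call a component of $T-R$, together with its incident edges, a \emph{piece}. Each piece has load at most $2K$ and touches at most two vertices of $R$.

Delete the edges of $T$ with both ends in $R$. In each piece touching two vertices of $R$, delete an edge $f^*$ that minimizes $c_T$ on the path between them. This leaves a forest $F$ in which each vertex $v$ is connected to exactly one vertex $o(v)\in R$, its root. Each branch lies in a piece, so it has at most $2K$ edges.

For $f\in F$, let $c_F(f)$ be the total weight of the edges of $G$ with exactly one end below $f$ in $F$. If $f$ is on one of the paths just mentioned, then $c_F(f)\le c_T(f)+c_T(f^*)\le2c_T(f)$. Otherwise $c_F(f)=c_T(f)$. So $\sum_fc_F(f)/w_f\le4K$ on each branch.

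Let $L_F$ be the Laplacian of $F$ with the original weights, and define
\[
x^TL_Rx=\sum_{e=uv}w_e(x_{o(u)}-x_{o(v)})^2,\qquad
\Delta_e=(x_u-x_v)-(x_{o(u)}-x_{o(v)}).
\]
Here $\Delta_e$ is a signed sum of the increments of $x$ along those edges of $F$ that have exactly one of $u,v$ below them. These edges lie in at most two branches. The Cauchy--Schwarz inequality in each branch gives
\[
\sum_ew_e\Delta_e^2\le2\sum_{\text{branches }B}\Big(\sum_{f\in B}\frac{c_F(f)}{w_f}\Big)\sum_{f=uv\in B}w_f(x_u-x_v)^2\le8K\,x^TL_Fx .
\]
Hence $L\preceq2L_R+16KL_F$ and $L_R\preceq2L+16KL_F$. Apply (G3) to the connected graph on $R$ with Laplacian $L_R$, and put $L_H=4\widetilde L_R+32KL_F$. Since $L_F\preceq L$, we get $2L\preceq L_H\preceq176KL$. The core has at most $(6S/K)\plog$ edges, so a choice $K=M^\gamma\plog$ suffices.
\end{proof}

\begin{lemma}\label{lem:tree}
Consider a tree with Laplacian $L_T$, a root $o$, and $k\le M$ other vertices. Let these vertices carry explicit piecewise quadratic potentials with at most $J\le M$ pieces each. Suppose the problem is admissible and $|t|$ is polynomial. Then
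\[
\log\int\exp\Big(-\frac12x^TL_Tx-\sum_{v\ne o}V_v(x_v)\Big)\prod_{v\ne o}dx_v,\qquad x_o=t,
\]
can be computed deterministically, with negligible error, in $O((kJ\log M)^{C_0})$ operations.
\end{lemma}
\begin{proof}
\emph{Centering.} The maximizer $x^*$ of the integrand can be found exactly by dynamic programming, at a cost polynomial in $kJ$. Indeed, the graph of the subdifferential of a convex piecewise quadratic function is a polygonal line. Adding two functions at most adds their numbers of corners, and minimizing over a child across an edge of weight $w$ applies the shear $(u,y)\mapsto(u+y/w,y)$ to the line.

Put $\widetilde V_v(u)=V_v(x_v^*+u)-V_v(x_v^*)+(L_Tx^*)_v\,u$. By optimality $\widetilde V_v\ge0$. Let $f_v=\exp(-\widetilde V_v)$, extended by zero. The integral is an explicit factor times
\[
\mathcal I=\E\prod_{v\neq o}f_v(\xi_v),
\]
where $\xi_o=0$ and $\xi$ has independent $N(0,\sigma_e^2)$ increments along the edges, with $\sigma_e^2=1/w_e$. Restricting to a cube of side $M^{-O(1)}$ with a corner at the origin shows that $\mathcal I\ge M^{-O(k)}$.

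Let $p=Ck\log M$ with $C$ a large constant. It suffices to compute $\mathcal I$ with absolute error $M^{O(k)}e^{-p}$, where the implied constant does not depend on $C$. Set $f_v$ to zero where $\widetilde V_v>p$. This changes $\mathcal I$ by at most $ke^{-p}$. Let $\mathcal S$ be the set of the $O(kJ)$ endpoints of the pieces of all the $f_v$. With $Z$ standard normal, define functions with values in $[0,1]$ by
\[
g_v(u)=f_v(u)\prod_{v'\text{ child of }v}\E\,g_{v'}(u+\sigma_{vv'}Z).
\]
Then $\mathcal I$ is the same product at the root, evaluated at $u=0$, without the factor $f_v$.

\emph{Polynomial approximation.} Suppose $u_0$ is at distance at least $d$ from $\mathcal S$, and put $\varrho=d/(8\sqrt{kp})$. We claim that on $|u-u_0|\le\varrho/2$, each $g_v$ is within $O(ke^{-p})$ of a polynomial of degree $O(kp)$.

Let $\mathcal A$ consist of $v$ and the descendants reached from it along edges with $\sigma_e<\varrho$. Start the Gaussian walk at $\xi_v=0$. Then $g_v(u)$ is the expectation of a product of factors of two kinds, each evaluated at $u+\xi_i$ for some $i\in\mathcal A$.
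\begin{itemize}
\item For each $i\in\mathcal A$ there is the factor $f_i$. On $(u_0-d,u_0+d)$ it is either zero, or the exponential of a quadratic with values in $[-p,0]$. So it extends analytically to the complex disc of radius $d$ about $u_0$, with modulus at most $e^{O(p)}$.
\item For each edge leaving $\mathcal A$ downwards there is a Gaussian convolution, with $\sigma_e\ge\varrho$, of a function with values in $[0,1]$. This is entire, with modulus at most $e^{1/2}$ within distance $\varrho$ of the real axis.
\end{itemize}
For $i\in\mathcal A$ we have $\var\xi_i\le k\varrho^2$. So $\max_{\mathcal A}|\xi_i|\le d/4$ except with probability at most $2ke^{-2p}$. The expectation restricted to this event is analytic on the disc $|u-u_0|\le\varrho$ and bounded there by $e^{O(kp)}$. Its Taylor polynomial proves the claim.

\emph{Computation.} The $g_v$ vanish outside the convex hull of $\mathcal S$. Ignore the points within $e^{-p}$ of $\mathcal S$, which changes each convolution by at most $M^{O(1)}e^{-p}$. Cover the rest of the hull by $O(|\mathcal S|\,p\sqrt{kp})$ intervals of the kind in the claim, with lengths decreasing geometrically towards $\mathcal S$.

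Working upwards from the leaves, interpolate each $g_v$ at the Chebyshev nodes of each interval. To evaluate a convolution, restrict to $|Z|\le2\sqrt p$, replace the normal density by a Taylor polynomial of degree $O(p)$, and integrate the resulting piecewise polynomial exactly. Chebyshev interpolation amplifies errors by a factor logarithmic in the degree. So each vertex multiplies the accumulated error by at most $M^{O(1)}$, and the final error is $M^{O(k)}e^{-p}$. All degrees and numbers of intervals are bounded by fixed powers of $kJp$.
\end{proof}

\begin{lemma}\label{lem:augment}
Let $H$ be as in Lemma \ref{lem:graph}, with $L_H\preceq\kappa L$. From any starting point in the box, the chain \eqref{eq:augment} is within a negligible distance of $\pi_V$ after $O(\kappa\log M)$ steps. Each draw of $y$ can be made with negligible Euclidean error in $m\plog$ operations.
\end{lemma}
\begin{proof}
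The contraction argument follows Lee, Shen and Tian (2021). The vector $y$ lies in $\one^\perp$, and its law depends only on the projection of $x$ onto $\one^\perp$. By (F1), given $y$, this projection has density proportional to $\exp(-x^TL_Hx/2+y^Tx)$ times a log-concave function that does not depend on $y$. By (F3), all members of this exponential family have covariance at most $L_H^+$. The divergence between the members with parameters $y$ and $\tilde y$ is thus at most $\|y-\tilde y\|_{L_H^+}^2/2$. By (F3) again, their $\mathcal W_2$ distance in the norm $\|\cdot\|_{L_H}$ is at most $\|y-\tilde y\|_{L_H^+}$.

Using the same Gaussian noise from two states gives
\[
\|y-\tilde y\|_{L_H^+}=\|A(x-\tilde x)\|_{L_H^+}\le(1-1/\kappa)\|x-\tilde x\|_{L_H}.
\]
So one step contracts $\mathcal W_2$ by the factor $1-1/\kappa$, and the initial distance is polynomial. One more step gives a bound in total variation, because $N(Ax,A)$ and $N(A\tilde x,A)$ are within $\|x-\tilde x\|_A$ of each other.

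To draw the noise, write $L_H=B^TB$ with $B$ the weighted incidence matrix, and put $D=BL_H^+LL_H^+B^T$. Then $0\preceq D\preceq I/2$ and $B^T(I-D)B=A$. So $B^T(I-D)^{1/2}Z$ has law $N(0,A)$ for a standard normal vector $Z$. As in Cheng et al.\ (2014), expand the square root in a power series. We keep $O(\log M)$ terms and apply (G1).
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:shrink}]
Construct $H$ and run \eqref{eq:augment} for $M^\gamma\plog$ steps. Except with negligible probability, every $y$ has polynomial size. Since the box has polynomial diameter, a negligible error in $y$ changes $\pi(x\mid y)$ negligibly in total variation.

Given $y$, the potentials $V_v(u)-y_vu$ are simple. Let $U_v(u)$ be this potential minus the sum, over the children of $v$, of the log-integrals in Lemma \ref{lem:tree}. For each child, the tree used is its subtree together with $v$ as root, and $x_v=u$. By (F1), $U_v$ is convex. A child $v'$ joined by an edge of weight $w$ contributes $w\{u-\E(x_{v'}\mid x_v=u)\}$ to $U_v'$, so the Lipschitz constant is polynomial. By Lemma \ref{lem:tree}, one evaluation of all the $U_v$ costs $n(M^{4\gamma}\plog)^{C_0}$ operations.

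The marginal law of the roots is the admissible problem on the core with potentials $U_o$. We sample it by Proposition \ref{prop:simplify}, which uses $\plog$ draws from problems on the core with simple potentials. We then work down the forest. Given the value $t$ at its parent, $x_v$ has potential $U_v(u)+w(u-t)^2/2$, and is sampled by Lemma \ref{lem:grid}. Since $n\le m+1$, the total cost is $O(mM^{C_1\gamma})$ with $C_1=4C_0+5$.
\end{proof}

\section{The marginal distribution of the precisions}\label{app:bym}

Implied constants may now depend on $\alpha_h$ and $\alpha_c$. Let $V_i(u)$ be $E_ie^u-Y_iu$ minus its infimum, and let $V(\mu)=\sum_iV_i(\mu_i)$. Put $\alpha=\min(\alpha_h,\alpha_c,1)/2$. Let $\hat\mu_i=\log(Y_i/E_i)$ if $Y_i>0$, and $\hat\mu_i=\log\{\alpha/(NE_i)\}$ otherwise. Then $V(\hat\mu)\le\alpha$ and $|\hat\mu_i|=O(\log M)$. Label the regions so that $Y_1\ge1$, which gives $V_1(u)\ge|u-\hat\mu_1|-1$.

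If $X$ has density proportional to $e^{-\Phi}$ on $\Real^d$, with $\Phi$ smooth and convex, then integration by parts gives, for any $x_0$,
\begin{equation}\label{eq:energy}
\E\Phi(X)-\Phi(x_0)\le\E\{(X-x_0)^T\nabla\Phi(X)\}=d .
\end{equation}
Put
\[
S_1=\tau_h\Big(\frac{\theta^T\theta}2+\frac1{\beta_h}\Big),\qquad
S_2=\tau_c\Big(\frac{\phi^TQ\phi}2+\frac1{\beta_c}\Big),\qquad
\Phi=S_1+S_2+V(\theta+\phi).
\]
The posterior density of $u=(\log\tau_h,\log\tau_c)$ is proportional to $\exp\{k^Tu-\Gamma(u)\}$, where
\[
k=\Big(\frac N2+\alpha_h,\ \frac{N-1}2+\alpha_c\Big),\qquad
\Gamma(u)=-\log\int e^{-\Phi}\,d\theta\,d\phi+\text{constant}.
\]
Let $b$ be a large constant multiple of $\log M$. Put $\mathcal B=[-b,b]^2$ and $u_0=(-2b,-2b)$, and choose the constant so that $\Gamma(u_0)=0$.

\begin{lemma}\label{lem:small}
The posterior probability that $\min(\tau_h,\tau_c)<e^{-b}$ is at most $\varepsilon$.
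\end{lemma}
\begin{proof}
The nonzero eigenvalues $\lambda_i$ of $Q$ lie in $[N^{-2},N]$. The prior precision $\Omega(\tau)$ of $\mu$ has the same eigenvectors as $Q$, and its nonzero eigenvalues are $\omega_i=\{1/\tau_h+1/(\tau_c\lambda_i)\}^{-1}$. The marginal likelihood is proportional to
\[
\Lambda(\tau)=\prod_{i=1}^{N-1}\omega_i^{1/2}\int\exp\{-\mu^T\Omega\mu/2-V(\mu)\}\,d\mu .
\]
It follows directly that
\begin{equation}\label{eq:stable}
(1-1/N)\Omega(\tau)\preceq\Omega(\tau')\preceq\Omega(\tau)\quad\text{implies}\quad\Lambda(\tau')\ge\Lambda(\tau)/2 .
\end{equation}

Let $t=\min(\tau_h,\tau_c)$, so that $\|\Omega\|\le Nt$. Suppose $t\le t_0$, where $t_0$ is a small enough inverse power of $M$. Applying \eqref{eq:energy} to the law of $\mu$ given $\tau$, with $x_0=\hat\mu$, gives $\E\{\mu^T\Omega\mu/2+V(\mu)\}\le N+1$. Hence $\E|\mu_1-\hat\mu_1|\le N+2$. Since $\mu_1$ has a log-concave law, $\E(\mu_1-\hat\mu_1)^2=O(N^2)$.

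Let $v=(\mu_1,\hat\mu_2,\dots,\hat\mu_N)$. The vector field $\mu-v$ has divergence $N-1$, and convexity gives $(\mu-v)^T\nabla V(\mu)\ge-\alpha$. Integration by parts and the Cauchy--Schwarz inequality yield
\[
\E\mu^T\Omega\mu\le N-1+\alpha+\{2(N+1)\|\Omega\|\,\E v^Tv\}^{1/2}\le N-1+2\alpha .
\]
Now $\Omega$ is homogeneous of degree one in $\tau$. So along a ray, the derivative of $\log\Lambda$ with respect to $\log t$ is $(N-1-\E\mu^T\Omega\mu)/2\ge-\alpha$. Therefore
\[
\Lambda(\tau)\le(t_0/t)^\alpha\Lambda(t_0\tau/t).
\]

If the larger coordinate of $t_0\tau/t$ exceeds $N^3t_0$, lower it to that value. This multiplies each $1/\omega_i$ by at most $1+1/N$. We obtain $\tau'\in[t_0,N^3t_0]^2$, and $\Lambda(t_0\tau/t)\le2\Lambda(\tau')$ by \eqref{eq:stable}. Again by \eqref{eq:stable}, $\Lambda\ge\Lambda(\tau')/2$ on the rectangle with corners $(1-1/N)\tau'$ and $\tau'$. This rectangle has prior probability at least $M^{-O(1)}$.

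The ratio of posterior to prior density at $\tau$ is therefore at most $M^{O(1)}t^{-\alpha}$. The prior probability that $\min(\tau_h,\tau_c)<t$ is at most $M^{O(1)}t^{2\alpha}$. Summing over dyadic ranges of $t$ below $e^{-b}$ gives the bound $M^{O(1)}e^{-\alpha b}\le\varepsilon$.
\end{proof}

\begin{lemma}\label{lem:smooth}
The function $\Gamma$ is increasing, with $\partial_j\Gamma=\E(S_j\mid u)$. If $K$ is a large constant multiple of $Nb$, then:
\begin{itemize}
\item[(a)] $\Gamma(-b,-b)\le K$;
\item[(b)] within distance one of any point $u\ge u_0$ with $\Gamma(u)\le3K$, the variances $\var(S_j\mid u)$ and the first two derivatives of $\Gamma$ are $O(K)$;
\item[(c)] $\int_{\mathcal B}e^{k^Tu-K}du\le\varepsilon\int_{\Real^2}e^{k^Tu-\Gamma(u)}du$, and the posterior probability outside $\mathcal B$ is at most $2\varepsilon$.
\end{itemize}
\end{lemma}
\begin{proof}
All moments are conditional on $u$. Differentiation gives $\partial_j\Gamma=\E S_j>0$ and $\partial_i\partial_j\Gamma=1\{i=j\}\E S_j-\cov(S_i,S_j)$. Let $\mathcal E(u)=\E(S_1+S_2)$. Apply (F1) and (F3) to the law of $\theta$ and the projection of $\phi$ onto $\one^\perp$. This gives $\var S_j\le2\mathcal E$ and $\var(S_1+S_2)\le2\mathcal E$. Hence $|\partial_i\partial_j\Gamma|\le3\mathcal E$ and $|\partial_i\log\mathcal E|\le3$.

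If both coordinates of $u$ are at most $-b$, then \eqref{eq:energy} at $(\theta,\phi)=(\hat\mu,0)$ gives $\mathcal E(u)\le2N+2$. Integrating along the diagonal proves (a), and also shows that $\Gamma(u_0-\one)\ge-2N-2$. For $u\ge u_0$,
\[
\Gamma(u)+2N+2\ge\Gamma(u)-\Gamma(u-\one)=\int_0^1\mathcal E(u-t\one)\,dt\ge\mathcal E(u)/7 ,
\]
which proves (b).

On the unit square below $u_0$ we have $\Gamma\le0$, so the normalizing constant is at least $e^{-O(Nb)}$. On $\mathcal B$ we have $k^Tu=O(Nb)$. This proves the first part of (c). For $u\ge u_0$ we have $\Gamma(u)\ge\tau_h/\beta_h+\tau_c/\beta_c-1$, because $\Gamma-\tau_h/\beta_h-\tau_c/\beta_c$ is increasing. Since $e^b$ is a large power of $M$, the set where $u\ge u_0$ and $\max(u_1,u_2)>b$ has posterior probability at most $\varepsilon$. Lemma \ref{lem:small} covers the rest of the complement of $\mathcal B$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:bym}]
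(a) By \eqref{eq:energy} and Markov's inequality, $\Phi$ is below an explicit polynomial bound except with negligible probability. On that event $|\mu_1|$, the $|\theta_i|$, the differences between adjacent $\phi_i$, and the $E_ie^{\mu_i}$ are all polynomial. So $(\phi,\mu)$ lies in an explicit box on which the problem is admissible. Apply Theorem \ref{thm:main} with a fixed power of $M$ in place of $M$, and a correspondingly smaller $\eta$. The same argument gives negligible error whenever $\tau_h$, $\tau_c$ and their reciprocals are polynomial, so below we treat these draws as exact.

(b) We estimate $\Gamma$ by path sampling (Gelman and Meng, 1998). We reduce the variance by averaging over random paths, as in the usual bound on effective resistance in a square grid (Lyons and Peres, 2016).

Cover $[-2b,b]^2$ by a square grid whose mesh $\delta$ divides $b$ and is of order $\sqrt{\varepsilon/K}$. It has $N\varepsilon^{-1}\plog$ points. Call a grid point \emph{good} if $\Gamma\le3K$ there. Every grid point below a good point is good. On a cell with a good corner, $\Gamma$ varies by $O(\delta K)$, which is less than $K$.

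For a grid edge in direction $j$, choose $u$ uniformly on the edge, draw $(\theta,\phi)$ given $u$, and record $\delta S_j$. This is unbiased for the increment of $\Gamma$ along the edge. If the edge has a good endpoint, Lemma \ref{lem:smooth}(b) bounds the variance by $O(\delta^2K+\delta^4K^2)=O(\varepsilon)$. Average $O(\varepsilon^{-1}\log M)$ independent copies for each edge.

Let $u$ be a grid point of $\mathcal B$. The rectangle with corners $u_0$ and $u$ has aspect ratio at most three. Choose a grid point uniformly from its middle column. Join $u_0$ to this point, and this point to $u$, by increasing lattice paths that stay within one cell of the straight segments. Let $\omega(e)$ be the probability that the edge $e$ is used. In a column $i$ steps from the nearer side of the rectangle, $O(1+i)$ edges can be used, each with probability $O(1/(1+i))$. Hence $\sum_e\omega(e)^2=O(\log M)$.

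The sum of the edge averages with weights $\omega(e)$ is unbiased for $\Gamma(u)$. If $u$ is good, its variance is at most $\varepsilon^2/10$ for a suitable number of copies. Take the median over $O(\log M)$ repetitions. With probability at least $1-1/M$, the resulting estimates are within $\varepsilon$ of $\Gamma$ at all good points of $\mathcal B$. Assume this from now on. We have used $N\varepsilon^{-2}\plog$ conditional draws and $N^2\varepsilon^{-2}\plog$ other operations. Since $N\le m+1$, this is within the stated cost.

At each grid point $u$ of $\mathcal B$, let $\hat\Gamma(u)$ be the largest estimate at a grid point $u'\le u$ of $\mathcal B$. Then $\hat\Gamma$ is increasing on the grid, and is still within $\varepsilon$ of $\Gamma$ at good points. On each cell, extend $\hat\Gamma$ affinely from the lower left corner and its two neighbors. There are two cases.
\begin{itemize}
\item If $\Gamma\le2K$ at the lower left corner, all the corners are good. Then $|\hat\Gamma-\Gamma|=O(\varepsilon+\delta^2K)=O(\varepsilon)$ on the cell.
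\item Otherwise, follow an increasing lattice path from $(-b,-b)$ to that corner. By Lemma \ref{lem:smooth}(a), it meets a good point at which $\Gamma>2K$. So both $\Gamma$ and $\hat\Gamma$ exceed $K$ on the cell.
\end{itemize}
By Lemma \ref{lem:smooth}(c), the density on $\mathcal B$ proportional to $\exp\{k^Tu-\hat\Gamma(u)\}$ is within $O(\varepsilon)$ of the marginal posterior in total variation. To sample it, choose a cell from a table of cumulative probabilities and draw two truncated exponential variables. Then draw $(\theta,\phi)$ as in part (a). Replacing $\varepsilon$ by a small constant multiple of itself completes the proof.
\end{proof}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Abraham, I. and Neiman, O. (2019). Using petal-decompositions to build a low stretch spanning tree. \emph{SIAM J. Comput.} 48.

Ascolani, F. and Zanella, G. (2024). Dimension-free mixing times of Gibbs samplers for Bayesian hierarchical models. \emph{Ann. Statist.} 52.

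Ascolani, F. and Zanella, G. (2025). Mixing times of data-augmentation Gibbs samplers for high-dimensional probit regression. arXiv:2505.14343.

Besag, J., York, J. and Molli\'e, A. (1991). Bayesian image restoration, with two applications in spatial statistics. \emph{Ann. Inst. Statist. Math.} 43.

Bobkov, S. and Ledoux, M. (2000). From Brunn--Minkowski to Brascamp--Lieb and to logarithmic Sobolev inequalities. \emph{Geom. Funct. Anal.} 10.

Brascamp, H. and Lieb, E. (1976). On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems. \emph{J. Funct. Anal.} 22.

Chen, L., Peng, R. and Wang, D. (2021). $\ell_2$-norm flow diffusion in near-linear time. arXiv:2105.14629.

Cheng, D., Cheng, Y., Liu, Y., Peng, R. and Teng, S.-H. (2014). Scalable parallel factorizations of SDD matrices and efficient sampling for Gaussian graphical models. arXiv:1410.5392.

Christensen, O., M{\o}ller, J. and Waagepetersen, R. (2001). Geometric ergodicity of Metropolis--Hastings algorithms for conditional simulation in generalized linear mixed models. \emph{Methodol. Comput. Appl. Probab.} 3.

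Damien, P., Wakefield, J. and Walker, S. (1999). Gibbs sampling for Bayesian non-conjugate and hierarchical models by using auxiliary variables. \emph{J. R. Stat. Soc. B} 61.

Devroye, L. (1984). A simple algorithm for generating random variates with a log-concave density. \emph{Computing} 33.

Edwards, R. and Sokal, A. (1988). Generalization of the Fortuin--Kasteleyn--Swendsen--Wang representation and Monte Carlo algorithm. \emph{Phys. Rev. D} 38.

Gelman, A. and Meng, X.-L. (1998). Simulating normalizing constants: from importance sampling to bridge sampling to path sampling. \emph{Statist. Sci.} 13.

Haran, M. and Tierney, L. (2012). On automating Markov chain Monte Carlo for a class of spatial models. arXiv preprint.

Karlin, S. and Rinott, Y. (1980). Classes of orderings of measures and related correlation inequalities, I. \emph{J. Multivariate Anal.} 10.

Knorr-Held, L. and Rue, H. (2002). On block updating in Markov random field models for disease mapping. \emph{Scand. J. Statist.} 29.

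Kook, Y. and Vempala, S. (2026). A unified complexity bound for logconcave sampling. arXiv:2606.12694.

Lee, H. and Zhang, K. (2024). Fast mixing of data augmentation algorithms: Bayesian probit, logit, and lasso regression. arXiv:2412.07999.

Lee, Y. T., Shen, R. and Tian, K. (2021). Structured logconcave sampling with a restricted Gaussian oracle. \emph{Proc. COLT}.

Liu, L. and Chewi, S. (2026). A proximal gradient algorithm for composite log-concave sampling. arXiv:2605.12461.

Lyons, R. and Peres, Y. (2016). \emph{Probability on Trees and Networks}. Cambridge University Press.

Madry, A. (2010). Fast approximation algorithms for cut-based problems in undirected graphs. \emph{Proc. FOCS}.

Mengersen, K. and Tweedie, R. (1996). Rates of convergence of the Hastings and Metropolis algorithms. \emph{Ann. Statist.} 24.

Mira, A., M{\o}ller, J. and Roberts, G. (2001). Perfect slice samplers. \emph{J. R. Stat. Soc. B} 63.

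Mira, A. and Tierney, L. (2002). Efficiency and convergence properties of slice samplers. \emph{Scand. J. Statist.} 29.

OpenAI (2026). Subpolynomial query complexity for well-conditioned log-concave sampling. Preprint, github.com/openai/math.

Pr\'ekopa, A. (1973). On logarithmic concave measures and functions. \emph{Acta Sci. Math. (Szeged)} 34.

Preston, C. (1974). A generalization of the FKG inequalities. \emph{Comm. Math. Phys.} 36.

Spielman, D. and Srivastava, N. (2011). Graph sparsification by effective resistances. \emph{SIAM J. Comput.} 40.

Spielman, D. and Teng, S.-H. (2014). Nearly linear time algorithms for preconditioning and solving symmetric, diagonally dominant linear systems. \emph{SIAM J. Matrix Anal. Appl.} 35.

Wilson, D. (2004). Mixing times of lozenge tiling and card shuffling Markov chains. \emph{Ann. Appl. Probab.} 14.

\endgroup
\end{document}
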